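# Sharp Worst-Case Trade-Offs Between User Satisfaction and Creator Productivity in Large Content Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommendation platforms pay creators in traffic, so content volume is bought with user satisfaction. Yao et al. (2024) exhibited this trade-off for softmax recommendation, with creators who choose only how much to produce. We determine its worst-case size over all recommendation policies, with creators who choose topic, quality and quantity together. In our model production happens once, and creators have finite menus and costs that are private and independent. The benchmark is any outcome available to a platform that knows the costs, subject to a large-market condition: no creator has more than a small share of any user's traffic or of the total volume. We prove that a policy can come within $\delta$ of the benchmark's satisfaction per user while keeping, in equilibrium, a fraction

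$$(1+o(1))\,\frac{\ln\ln(1/\delta)}{\ln(1/\delta)}\qquad(\delta\to0)$$

of its volume, and that no policy can guarantee more. If each creator's topic and quality are fixed, the optimal fraction is $1-1/e$ for every $\delta$. Both positive results come from a pricing policy that uses no information about costs. This policy gives the corresponding guarantee for a weighted sum of satisfaction and volume in every equilibrium, for any number of users, provided that the benchmark's weighted volume per user is bounded.

## 1 Introduction

A recommendation on a user-generated content platform does two jobs. It serves a user, and it pays a creator. The most relevant item need not belong to the creator whose output responds most to traffic, so a platform that wants more content may have to show its users something they like less.

Yao et al. (2024) formalized this tension in their Cournot Content Creation Competition, $C^4$. Each creator has a fixed niche and chooses a production volume, and the platform matches users to content by a softmax rule. For a single user, they show that sharper matching raises user satisfaction $U$ and eventually lowers total volume $V$. They then tune the softmax parameters by gradient ascent on the welfare $W_\lambda=U+\lambda V$. Their analysis concerns one family of policies, so it does not say how much of the loss is unavoidable. It also keeps topics and quality fixed, and they pose joint competition in topic, quality and quantity as an open direction.

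We address the two questions together, because the answer to the first depends on the second. Consider a platform that knows every creator's costs and only has to cover them with traffic. It faces a first-best frontier between $U$ and $V$. We ask how closely a platform that does not see the costs can follow this frontier. We compare against first-best outcomes that are *dispersed*, meaning that no creator accounts for more than a small share of any user's traffic or of the total volume.

If niches are fixed, the platform can approach the satisfaction of any sufficiently dispersed outcome and keep nearly $1-1/e$ of its volume. If creators can change what they make, no constant fraction is possible. Coming within $\delta$ of the benchmark's satisfaction per user then leaves a fraction asymptotic to $\ln\ln(1/\delta)/\ln(1/\delta)$ in the worst case. The obstruction already appears with one user, linear costs up to a capacity, and quality that declines with volume.

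The paper makes three contributions. (a) **Model:** we extend $C^4$ to arbitrary finite menus of topic, quality and quantity, with independent private costs and arbitrary randomized policies. (b) **Trade-off:** we determine the optimal worst-case trade-off against dispersed benchmarks, including its leading constant (Theorem 1). (c) **Algorithm:** we give a one-pass policy that uses no information about costs. When the benchmark's weighted volume per user is bounded, it attains the asymptotically optimal guarantee for $W_\lambda$ in every equilibrium (Theorems 2 and 3). Neither the guarantee nor the required dispersion depends on the number of users or the size of the menus.

## 2 Related Work

Models of creator competition usually isolate one decision. Creators choose a topic or an embedding (Ben-Porat and Tennenholtz, 2018; Hron et al., 2023; Jagadeesan et al., 2023; Yao et al., 2023), a quality (Ghosh and McAfee, 2011), or a quantity (Yao et al., 2024). Several recent papers optimize the allocation of attention. Chen et al. (2026) characterize the mechanism that maximizes advertising revenue for a continuum of creators, each with a fixed category, a one-dimensional private ability and one unit of content. Golrezaei et al. (2026) find the structure of the best rank-based policy for a mixture of user welfare and average quality among symmetric creators. Ohayon et al. (2026) design allocations under quality spillovers. To our knowledge, no earlier work determines the loss from private costs along the satisfaction–volume frontier.

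Our fixed-niche result is closest to budget-feasible procurement (Singer, 2010). Anari et al. (2014) proved that $1-1/e$ is the optimal ratio in large markets with a single monetary budget; see Rubinstein and Zhao (2022) for refinements and Neogi et al. (2025) for sellers with several items. The constant $1-1/e$ and the hard distribution we use for it are due to Anari et al., and our random budget share is a posted-price form of their allocation rule. We show that the constant survives when payment is made in the traffic of many different users and satisfaction must be preserved. Our main result concerns a further difficulty: the platform's cost of paying a creator depends on what she chooses to make.

The analysis borrows several other ideas. Tying the principal's gain to the agent's payment underlies robust linear contracts (Carroll, 2015; Dütting et al., 2019), and randomization is known to improve robust contracts (Kambhampati, 2023). Learning prices along a random order is standard in online allocation (Devanur and Hayes, 2009; Agrawal and Devanur, 2015). Our bound on a creator's influence over prices is a variance argument in the spirit of Al-Najjar and Smorodinsky (2000). Bounding equilibria through deviations to a benchmark follows the smoothness method (Syrgkanis and Tardos, 2013).

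## 3 The Content Creation Competition with Private Menus

A game has $n$ creators and $m$ users, and each user supplies one unit of traffic. We write $z^+=\max\{z,0\}$.

1. **Basic setups.** A *plan* is a pair $s=(x,\mathbf w)$ of a volume $x>0$ and a relevance vector $\mathbf w\in[0,1]^m$. The vector $\mathbf w$ encodes both topic and quality. There is also an *idle* plan $(0,\mathbf 0)$. The *type* $c_i$ of creator $i$ is a finite menu of plans with a cost $c_i(s)\ge0$ for each. Every menu contains the idle plan at cost $0$. Types are private and are drawn independently from finitely supported distributions, which may differ across creators. The game has *fixed niches* if, within each menu, all non-idle plans have the same relevance vector.

2. **Platform intervention.** A *policy* draws a random seed independently of the types and may show each creator a signal that depends on the seed. Creators then simultaneously choose plans $s_i=(x_i,\mathbf w_i)$. As a measurable function of the seed and the plans, the policy gives creator $i$ a share $P_{ij}\ge0$ of user $j$'s traffic, with $\sum_iP_{ij}\le1$. Idle creators receive nothing. Unassigned traffic yields no satisfaction.

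3. **Creator utility.** Creator $i$ receives $\sum_jP_{ij}-c_i(s_i)$. An *equilibrium* is a Bayes–Nash equilibrium: given her type and signal, each creator almost surely chooses a plan that maximizes her expected utility. Mixed strategies are allowed.

We assume neither convexity nor monotonicity of costs. Any finite discretization of $C^4$ is a fixed-niche game with one type per creator, and softmax matching is one policy. Following Yao et al. (2024), we measure

$$U=\mathbb E\sum_{i,j}w_{ij}P_{ij},\qquad V=\mathbb E\sum_ix_i,\qquad W_\lambda=U+\lambda V.$$

**Research questions.** How much volume must a platform give up to protect satisfaction, and which policy gives up the least? We measure the loss against outcomes that only have to cover the creators' costs.

**Definition 1.** A *benchmark* is a random profile of available plans $s_i^*=(x_i^*,\mathbf w_i^*)$ together with a feasible allocation $P^*$, jointly distributed with the types, such that

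$$c_i(s_i^*)\le\sum_j\bar P_{ij},\qquad\text{where }\bar P_{ij}=\mathbb E[P^*_{ij}\mid c_i,s_i^*].$$

Its satisfaction and volume are denoted by $U^*$ and $V^*$, and we assume $V^*>0$. It is *$\varepsilon$-dispersed* if $\bar P_{ij}\le\varepsilon$ and $x_i^*\le\varepsilon V^*$ almost surely, for all $i$ and $j$.

A platform that sees the types can implement any benchmark by prescribing plans and withholding traffic from creators who deviate. Conversely, since creators may stay idle, every equilibrium outcome with positive volume is a benchmark. This includes outcomes of policies tuned with full knowledge of the costs.

**Definition 2.** For $\delta\in(0,1)$, let $\alpha^*(\delta)$ be the supremum of the numbers $\alpha$ with the following property. There is an $\varepsilon>0$ such that, for every game and every $\varepsilon$-dispersed benchmark, some policy has an equilibrium with

$$U\ge U^*-\delta m\qquad\text{and}\qquad V\ge\alpha V^*.$$

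Define $\alpha^*_{\rm fix}(\delta)$ in the same way for games with fixed niches.

In this definition the policy may depend on the type distributions and on the benchmark, but it does not see the realized types.

## 4 The Trade-Off Between User Satisfaction and Content Volume

Our main result determines both quantities.

**Theorem 1.** *Let $L=\ln(1/\delta)$.*

1. *As $\delta\to0$,*
$$\frac{\ln L-o(1)}{L}\ \le\ \alpha^*(\delta)\ \le\ \frac{\ln L+O(\sqrt{\ln L})}{L}.$$
2. *For every $\delta\in(0,1)$, $\ \alpha^*_{\rm fix}(\delta)=1-1/e$.*

With fixed niches, the worst-case loss from private costs is a constant factor in volume, and a tighter satisfaction requirement does not increase it. With flexible plans, the guaranteed fraction tends to zero under every policy. It does so slowly: for small $\delta$, replacing $\delta$ by $\delta^2$ only halves it, up to lower-order terms.

The rate has a simple explanation. Suppose that quality falls with volume, and that creators come in about $L$ levels, from cheap and prolific to expensive and meticulous. In the benchmark, each level supplies the same total volume and causes the same loss of satisfaction. A prolific creator can imitate a meticulous one, so in equilibrium she must receive at least as much traffic. If she keeps producing at full volume, that traffic is spent on her lower-quality content. Her overpayment grows geometrically with her distance from the most meticulous level that the platform pays for. The platform can afford a total loss of about $L$ times that of one level, so it can keep only about $\ln L$ of the $L$ levels at full volume. The positive half of Theorem 1 says that no configuration of users, topics and costs is asymptotically worse.

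The theorem needs users to have alternatives. If the condition $\bar P_{ij}\le\varepsilon$ is dropped, the guaranteed fraction is at most linear in $\delta$.

**Proposition 1.** *For all $\varepsilon>0$ and $\delta\in(0,1)$, there is a fixed-niche game and a benchmark with $x_i^*\le\varepsilon V^*$ for all $i$, such that under every policy, every equilibrium with $U\ge U^*-\delta m$ has $V\le5\delta V^*$.*

All proofs are in Appendix A. We derive Theorem 1 from the bounds on $W_\lambda$ in the next section.

## 5 Attaining the Optimal Trade-Off through Pricing

### 5.1 The Random-Fee Policy

Our policy gives each creator an internal budget proportional to her volume and spends it on traffic on her behalf. A unit of a user's traffic costs the creator's shortfall in relevance, measured against that user's current price, plus a random *fee*. A small random group of *anchors* competes on relevance alone. No money changes hands.

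> **Algorithm 1: Random-Fee Pricing (RFP)**
>
> **Input:** $\lambda>0$, $\delta\in(0,1)$, $H\ge1$, and a distribution $\mathcal D$ of pairs $(\rho,k)\in[0,1]\times[\delta/2,H]$. Set $\eta=\delta/8$, $\xi=4H/\eta$ and $\gamma=\eta^2/(4H)$.
>
> **Before production.** Independently make each creator an anchor with probability $\eta$. Give every other creator an independent budget share and fee $(\rho_i,k_i)\sim\mathcal D$. Each creator sees only her own draw.
>
> **After production.** Draw independent uniform times $\tau_i\in[0,1]$ and process the creators in time order. The price of user $j$ at time $\tau$ is
> $$p_j(\tau)=\xi\Big(\sum_{i:\tau_i<\tau}P_{ij}-(1-\eta)\tau\Big)^+.$$
> Creator $i$ faces the prices $p_{ij}=p_j(\tau_i)$.
>
> - An anchor receives $P_{ij}=\gamma$ from each user with $w_{ij}>p_{ij}$, and nothing from the others.
> - Any other creator has budget $\rho_i\lambda x_i$ and pays $q_{ij}=(p_{ij}-w_{ij})^++k_i$ per unit of user $j$'s traffic. Visit the users with $q_{ij}\le2H$ in increasing order of $q_{ij}$, breaking ties by index. Buy up to $\gamma$ from each, until the budget or the list runs out.

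The policy runs in $O(nm\log(2m)+n\log n)$ arithmetic operations and uses no information about menus, costs or their distributions.

The fee is what controls a creator's choice of topic and quality. Whatever plan she picks, her contribution to $W_\lambda$, net of the price of her traffic, is at least $k_i$ times her traffic. It is therefore at least $k_i$ times her utility, which we can bound by letting her deviate to her benchmark plan. A small fee leaves the platform little, and a large fee deters production. The right scale is unknown, so we randomize it.

### 5.2 The Welfare Guarantee and Its Optimality

**Theorem 2.** *Let $\lambda>0$, $\delta\in(0,1)$ and $1\le\Gamma\le H$. Put $\eta=\delta/8$ and $\varepsilon=\eta^4/(16H^3)$. In every game, RFP is feasible and has an equilibrium. In each of the two cases below, every equilibrium satisfies*

$$U+\lambda V\ \ge\ U^*-\delta m+\Big(a-\eta-\frac{\Gamma+1}{H}\Big)\lambda V^*\tag{1}$$

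*for every $\varepsilon$-dispersed benchmark with $\lambda V^*\le\Gamma m$.*

1. *The game is arbitrary, $\rho=1$, and $\ln k$ is uniform on $[\ln(\delta/2),\ln H]$. Here $a=\ln(1+\Lambda)/\Lambda$, where $\Lambda=\ln(2H/\delta)$.*
2. *The game has fixed niches, $k=\delta/2$, and $\rho$ has density $1/(1-\rho)$ on $[0,1-1/e]$. Here $a=1-1/e$.*

The condition $\lambda V^*\le\Gamma m$ says that the volume term is at most $\Gamma$ times the largest possible satisfaction. For any $\Gamma=\delta^{-o(1)}$, the choice $H=\Gamma L^2$ makes the coefficient in the first case $(1-o(1))\ln L/L$.

The next theorem shows that both coefficients are asymptotically optimal. It holds even if the platform knows the type distribution and selects the equilibrium.

**Theorem 3.** *Fix $\varepsilon>0$. Each statement below holds for some game with one user and identically distributed types, and some $\varepsilon$-dispersed benchmark.*

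1. *Suppose $N=\lfloor\ln(1/\delta)\rfloor\ge4$, and put $r=\sqrt{1+\ln(2N+1)}$. For some $\lambda>0$ with $\lambda V^*\le1$, every equilibrium of every policy satisfies*
$$U+\lambda V\ \le\ U^*-\delta+\frac{2+(1+r)^2}{N}\,\lambda V^*.$$
2. *Let $\nu>0$. The game has fixed niches, and every equilibrium of every policy satisfies $V\le(1-1/e+2\nu)V^*$.*

## 6 Conclusion

We determined how much of the first-best frontier between satisfaction and volume survives private costs, in the worst case over dispersed benchmarks. A constant fraction of the volume survives when niches are fixed. When creators also choose topic and quality, the fraction is asymptotic to $\ln\ln(1/\delta)/\ln(1/\delta)$. The same pricing policy, with two different randomizations, underlies both results.

These are large-market results. The dispersion required by Theorem 2 is polynomial in $\delta/H$, and we have not optimized it. The second-order term of $\alpha^*(\delta)$ remains open. Our model also has a single production round in which the platform observes relevance exactly. Theorem 3 does not cover mechanisms that collect reports before production or that repay today's volume with traffic to tomorrow's content. It would be useful to know whether such instruments restore a constant fraction.

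## References

S. Agrawal and N. Devanur. Fast algorithms for online stochastic convex programming. *SODA*, 2015.

N. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. *Journal of Economic Theory*, 2000.

N. Anari, G. Goel, and A. Nikzad. Mechanism design for crowdsourcing: An optimal $1-1/e$ competitive budget-feasible mechanism for large markets. *FOCS*, 2014.

O. Ben-Porat and M. Tennenholtz. A game-theoretic approach to recommendation systems with strategic content providers. *NeurIPS*, 2018.

G. Carroll. Robustness and linear contracts. *American Economic Review*, 2015.

Y. Chen, F. Li, and M. Preuss. Algorithmic attention and content creation on social media platforms. arXiv:2609.15573, 2026.

N. Devanur and T. Hayes. The AdWords problem: Online keyword matching with budgeted bidders under random permutations. *EC*, 2009.

P. Dütting, T. Roughgarden, and I. Talgam-Cohen. Simple versus optimal contracts. *EC*, 2019.

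A. Ghosh and P. McAfee. Incentivizing high-quality user-generated content. *WWW*, 2011.

N. Golrezaei, M. Hajiaghayi, and S. Shin. Optimal contest beyond convexity. arXiv:2604.04844, 2026.

J. Hron, K. Krauth, M. Jordan, N. Kilbertus, and S. Dean. Modeling content creator incentives on algorithm-curated platforms. *ICLR*, 2023.

M. Jagadeesan, N. Garg, and J. Steinhardt. Supply-side equilibria in recommender systems. *NeurIPS*, 2023.

A. Kambhampati. Randomization is optimal in the robust principal-agent problem. *Journal of Economic Theory*, 2023.

P. Milgrom and R. Weber. Distributional strategies for games with incomplete information. *Mathematics of Operations Research*, 1985.

R. Neogi, K. Pashkovich, and C. Swamy. Multidimensional budget-feasible mechanism design. arXiv:2508.09367, 2025.

S. Ohayon, B. Taitler, and O. Ben-Porat. Content creation with spillovers: An incentive design approach. arXiv:2603.14372, 2026.

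A. Rubinstein and J. Zhao. Beyond worst-case budget-feasible mechanism design. arXiv:2211.08711, 2022.

Y. Singer. Budget feasible mechanisms. *FOCS*, 2010.

V. Syrgkanis and É. Tardos. Composable and efficient mechanisms. *STOC*, 2013.

F. Yao, C. Li, D. Nekipelov, H. Wang, and H. Xu. How bad is top-$K$ recommendation under competing content creators? *ICML*, 2023.

F. Yao, Y. Liao, J. Liu, S. Nie, Q. Wang, H. Xu, and H. Wang. Unveiling user satisfaction and creator productivity trade-offs in recommendation platforms. arXiv:2410.23683, 2024.

## Appendix A: Omitted Proofs

### A.1 Proof of Theorem 2

Throughout, $d=\delta/2=4\eta$. Note that $\xi\gamma=\eta$ and that every fee is at least $\eta$.

**Feasibility.** User $j$'s traffic is assigned only when her price is at most $2H+1$. One creator raises that price by at most $\xi\gamma\le1$, and the price does not rise between creators. Hence

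$$0\le p_j(\tau)\le2H+2\le4H.\tag{2}$$

At $\tau=1$ this gives $\sum_iP_{ij}\le1-\eta+4H/\xi=1$. Idle creators have no budget and zero relevance, so they receive nothing.

**Existence.** We use the following case of the existence theorem of Milgrom and Weber (1985). A Bayesian game has a mixed equilibrium if it has finitely many players and actions, independent types in complete separable metric spaces, and bounded measurable payoffs. We apply it with each creator's type and draw as her private information, averaging payoffs over the times $\tau_i$. Her action set is the union of her possible menus, and plans outside her actual menu are given cost $m+1$, so she never chooses them.

Now fix an equilibrium, and put

$$\bar p_j=\mathbb E\int_0^1p_j(\tau)\,d\tau,\qquad\Pi=\sum_j\bar p_j.$$

The prices $(p_{ij})_j$ depend only on the times and on the other creators' draws and plans. They are therefore independent of creator $i$'s type and draw, and they do not change if she deviates.

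**Lemma 1.** *For each user $j$ and each deterministic $\mu\in\mathbb R^n_{\ge0}$,*

$$\mathbb E\sum_ip_{ij}P_{ij}\ge(1-\eta)\bar p_j-\eta/2,\tag{3}$$

$$\sum_i\mu_i\,\mathbb E p_{ij}\le\|\mu\|_1\,\bar p_j+\pi H\|\mu\|_2.\tag{4}$$

*Proof.* The potential $p_j(\tau)^2/(2\xi)$ starts at zero and is nonnegative. Between creators it decreases at rate $(1-\eta)p_j(\tau)$. Creator $i$ increases it by at most $p_{ij}P_{ij}+\xi P_{ij}^2/2$. Since $\xi\sum_iP_{ij}^2\le\xi\gamma=\eta$, we obtain (3).

For (4), consider the price process with creator $i$ removed. It is independent of $\tau_i$, and it agrees with $p_j(\tau)$ whenever $\tau\le\tau_i$. Thus

$$\mathbb Ep_{ij}=\int_0^1\mathbb E[p_j(\tau)\mid\tau_i\ge\tau]\,d\tau=\bar p_j+\int_0^1\frac{\operatorname{Cov}\big(p_j(\tau),\mathbf 1\{\tau_i\ge\tau\}\big)}{1-\tau}\,d\tau.$$

By (2), the standard deviation of $p_j(\tau)$ is at most $2H$. The times are independent, so the standard deviation of $\sum_i\mu_i\mathbf 1\{\tau_i\ge\tau\}$ is $\|\mu\|_2\sqrt{\tau(1-\tau)}$. The Cauchy–Schwarz inequality and $\int_0^1\sqrt{\tau/(1-\tau)}\,d\tau=\pi/2$ give (4). ∎

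**Padding the benchmark.** Fix a benchmark as in the theorem. We will use only the law of each pair $(c_i,s_i^*)$, which determines $\bar P_{ij}$, $U^*$ and $V^*$ once $\bar P_{ij}$ is recorded as a function of that pair. We may therefore draw $s_i^*$ from its conditional law given $c_i$, independently of everything else in the equilibrium. Then $(c_i,s_i^*)$ is independent of $(p_{ij})_j$. Define

$$b_i=\lambda x_i^*,\qquad Q_{ij}=\bar P_{ij}+\frac{b_i}{Hm},\qquad t_i=\sum_jQ_{ij},\qquad\zeta=\frac{\lambda V^*}{Hm}\le\frac\Gamma H\le1.$$

Definition 1 gives

$$Q_{ij}\le2\varepsilon,\qquad\sum_i\mathbb EQ_{ij}\le1+\zeta,\qquad\mathbb E\sum_{i,j}Q_{ij}w_{ij}^*\ge U^*,\qquad t_i\ge c_i(s_i^*)+\frac{b_i}H.\tag{5}$$

The average relevance shortfall of the benchmark plan is

$$g_i=\frac1{t_i}\sum_jQ_{ij}\,\mathbb E\big[(p_{ij}-w_{ij}^*)^+\mid c_i,s_i^*\big].$$

If $s_i^*$ is idle, then $b_i=t_i=0$ and we put $g_i=0$.

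**Lemma 2.** $\ \sum_i\mathbb E[g_it_i]\le(1+\zeta)\Pi-U^*+2\eta m$.

*Proof.* We use $(p-w)^+=p-w+(w-p)^+$ and bound the three resulting sums.

For the first, apply (4) with $\mu_i=\mathbb EQ_{ij}$. By (5), $\|\mu\|_2\le2\sqrt\varepsilon$, and $2\pi H\sqrt\varepsilon\le\pi\eta^2/2\le\eta$. Independence then gives

$$\mathbb E\sum_{i,j}Q_{ij}p_{ij}\le(1+\zeta)\Pi+\eta m.$$

The second sum, which is subtracted, is at least $U^*$ by (5).

For the third, let $K_i$ be the number of users with $w_{ij}^*>p_{ij}$. An anchor who plays $s_i^*$ receives traffic $\gamma K_i$. Her expected equilibrium traffic is at least her equilibrium utility, and hence at least $\gamma\,\mathbb EK_i-\mathbb Ec_i(s_i^*)$. Anchors receive at most $m$ in total, and $\sum_i\mathbb Ec_i(s_i^*)\le m$. Therefore

$$m\ge\eta\Big(\gamma\sum_i\mathbb EK_i-m\Big),$$

so $\sum_i\mathbb EK_i\le2m/(\eta\gamma)$. It follows that

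$$\mathbb E\sum_{i,j}Q_{ij}(w_{ij}^*-p_{ij})^+\le\frac{4\varepsilon m}{\eta\gamma}=\frac{\eta m}{H^2}\le\eta m.\qquad∎$$

Next fix a creator $i$ and a realization of $(c_i,s_i^*)$ with $s_i^*$ not idle. Let $T_k(y)$ be the expected traffic that RFP buys for her with relevance $\mathbf w_i^*$, fee $k$ and budget $y$. Traffic is bought cheapest first, at unit prices of at least $\eta$. Hence $T_k$ is continuous, concave and nondecreasing, with $T_k(0)=0$.

**Lemma 3.** *For $k\in[d,H]$ and $0\le y\le y'\le b_i$,*

$$T_k(y')-c_i(s_i^*)\ \ge\ T_k(y)+\frac{y'-y}{g_i+k}-t_i.$$

*Proof.* Fix the prices. Put $q_j=(p_{ij}-w_{ij}^*)^++k$ and $\bar q=\sum_jQ_{ij}q_j/t_i\ge\eta$. Let $f(v)$ be the traffic bought with budget $v\le b_i$, and let $f'(v)$ be its right derivative.

Call a user *full* if $\gamma$ has been bought from her. Each full user costs at least $\gamma\eta$, and $b_i\le Ht_i$. The total $Q_{ij}$-weight of full users is therefore at most

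$$2\varepsilon\cdot\frac{Ht_i}{\gamma\eta}=\frac{\eta t_i}{2H}.$$

If user $j$ is not full, then either $q_j>2H$, or her traffic is still available and $f'(v)\ge1/q_j$. In both cases $q_j\big(f'(v)+\frac1{2H}\big)\ge1$. Multiplying by $Q_{ij}$ and summing gives

$$\bar q\Big(f'(v)+\frac1{2H}\Big)\ge1-\frac\eta{2H}.$$

Since $\bar q\ge\eta$, we get $f'(v)\ge1/\bar q-1/H$. Now integrate over $[y,y']$ and average over the prices. As $\mathbb E\bar q=g_i+k$, Jensen's inequality gives

$$T_k(y')-T_k(y)\ge\frac{y'-y}{g_i+k}-\frac{b_i}H.$$

The last inequality in (5) completes the proof. ∎

Define the platform's surplus from a creator who is not an anchor by

$$R_i=\mathbb E\Big[(1-\rho_i)\lambda x_i+k_i\sum_jP_{ij}\ \Big|\ c_i,\ i\text{ is not an anchor}\Big]\ \ge0.$$

**Lemma 4.** *In both cases of Theorem 2, $\ R_i\ge ab_i-(g_i+d)t_i$ almost surely.*

*Proof.* The claim is trivial if $s_i^*$ is idle. Otherwise fix $(c_i,s_i^*)$ and drop the index $i$.

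*Case 1.* With fee $k$, the creator may stay idle or play $s^*$. By Lemma 3 with $y=0$ and $y'=b$, her equilibrium utility is at least $(b/(g+k)-t)^+$. Her expected traffic is at least as large. The fee has density $1/(\Lambda k)$ on $[d,H]$, so

$$R\ge\frac1\Lambda\int_d^H\Big(\frac b{g+k}-t\Big)^+dk.$$

Put $z=(g+d)t/b$. We must show $R\ge b(a-z)$. This is immediate if $z\ge1$, because $a\le1$. If $z<1$, the integrand is positive exactly for $k<b/t-g$, and $b/t\le H$ by (5). The integral therefore equals $b(\ln(1/z)-1+z)$. The inequality $\ln v\le v-1$ at $v=(1+\Lambda)z$ gives

$$\ln(1/z)-1+z\ge\ln(1+\Lambda)-\Lambda z,$$

and the claim follows.

*Case 2.* Write $T=T_d$. All non-idle plans in the menu have relevance $\mathbf w^*$. The creator's equilibrium utility with share $\rho$ is therefore

$$u(\rho)=\max_x\{T(\rho\lambda x)-c(x)\},$$

where $x$ ranges over her finitely many volumes, including $0$. Let $x(\rho)$ be the smallest maximizer. Since $\rho$ has density $1/(1-\rho)$ on $[0,a]$,

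$$R\ge\int_0^a\lambda x(\rho)\,d\rho.\tag{6}$$

Let $\psi(\rho)$ be the least budget $y$ with $T(y)=u(\rho)$. It exists and is at most $\rho\lambda x(\rho)$, because $0\le u(\rho)\le T(\rho\lambda x(\rho))$. The function $\psi$ is nondecreasing and $\psi(0)=0$.

Take $\rho'<\rho$ and put $\Delta=(\rho-\rho')\lambda x(\rho)$. We claim that $\psi(\rho)-\psi(\rho')\le\Delta$. This is clear if $\psi(\rho)\le\Delta$. Otherwise, playing $x(\rho)$ at share $\rho'$ and using the concavity of $T$ gives

$$\begin{aligned}u(\rho')&\ge u(\rho)-\big[T(\rho\lambda x(\rho))-T(\rho\lambda x(\rho)-\Delta)\big]\\&\ge u(\rho)-\big[T(\psi(\rho))-T(\psi(\rho)-\Delta)\big]=T(\psi(\rho)-\Delta).\end{aligned}$$

A concave nondecreasing function increases strictly until it becomes constant, so $T$ is strictly increasing on $[0,\psi(\rho)]$. This proves the claim.

Thus $\psi$ is Lipschitz, with $\psi'(\rho)\le\lambda x(\rho)$ almost everywhere, and (6) gives $R\ge\psi(a)$. If $\psi(a)\ge ab$, we are done. Otherwise Lemma 3 gives

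$$T(\psi(a))=u(a)\ge T(ab)-c(s^*)\ge T(\psi(a))+\frac{ab-\psi(a)}{g+d}-t.$$

Hence $\psi(a)\ge ab-(g+d)t$. ∎

**Completing the proof.** Decompose the welfare as

$$W_\lambda=\mathbb E\sum_{i,j}p_{ij}P_{ij}+\sum_i\mathbb E\Big[\lambda x_i+\sum_j(w_{ij}-p_{ij})P_{ij}\Big].$$

For an anchor, the bracket is nonnegative. For any other creator, $w_{ij}-p_{ij}\ge k_i-q_{ij}$ and $\sum_jq_{ij}P_{ij}\le\rho_i\lambda x_i$. Her bracket is thus at least $(1-\rho_i)\lambda x_i+k_i\sum_jP_{ij}$. With $\mathcal R=\sum_i\mathbb ER_i$, inequality (3) gives

$$W_\lambda\ge(1-\eta)(\Pi+\mathcal R)-\eta m/2.\tag{7}$$

Lemmas 2 and 4, together with $\sum_i\mathbb Et_i\le(1+\zeta)m$, give

$$(1+\zeta)\Pi+\mathcal R\ge U^*+a\lambda V^*-(1+\zeta)(d+2\eta)m.$$

The left side is at most $(1+\zeta)(\Pi+\mathcal R)$, since $\mathcal R\ge0$. Substituting into (7) and using $(1-\eta)/(1+\zeta)\ge1-\eta-\zeta$, we obtain

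$$W_\lambda\ge(1-\eta-\zeta)(U^*+a\lambda V^*)-(d+3\eta)m.$$

Finally, $(\eta+\zeta)U^*\le\eta m+\lambda V^*/H$ because $U^*\le m$, and $(\eta+\zeta)a\le\eta+\Gamma/H$. Since $d+4\eta=\delta$, this proves (1). ∎

### A.2 Proof of Theorem 3

Both constructions have one user and rely on two observations.

**A dispersed benchmark.** Suppose that types are independent and identically distributed, and that each type is assigned a non-idle plan with positive cost. Let $C^{(i)}$ be creator $i$'s cost. Suppose that the law of $(x_i^*,nC^{(i)})$ does not depend on $n$, and that $S=n\,\mathbb EC^{(i)}<1$. Allocate traffic in proportion to cost:

$$P_i^*=\frac{C^{(i)}}{\sum_{i'}C^{(i')}}.$$

By Jensen's inequality, $\bar P_i\ge C^{(i)}/(C^{(i)}+S)$, which is at least $C^{(i)}$ for large $n$. Both $P_i^*$ and $x_i^*/V^*$ are $O(1/n)$ uniformly. So this is an $\varepsilon$-dispersed benchmark for all large $n$.

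**A common traffic schedule.** Fix any policy and equilibrium. Creator $i$'s type is independent of the seed and of the other creators' plans. Conditional on her signal, her type therefore keeps its prior law, and the expected traffic of each plan is the same for all her types.

**Proof of part 1.** Put

$$A=2N+1,\qquad\theta=1+r,\qquad Z=\sum_{\ell=0}^{N-1}e^{\ell/\theta},\qquad\kappa=\frac{e^{-N}Z}n,\qquad\lambda=A\kappa.$$

A creator has type $\ell\in\{0,\dots,N-1\}$ with probability $\phi_\ell=e^{\ell/\theta}/Z$. Type $\ell$ has capacity $\bar x_\ell=e^{-\ell/\theta}$ and unit cost $\kappa e^\ell$. Fix any finite set $\mathcal X\subset(0,1]$ containing all the capacities. The non-idle plans of type $\ell$ are $(x,1-x^\theta)$, for $x\in\mathcal X$ with $x\le\bar x_\ell$, at cost $\kappa e^\ell x$.

Let $C_\ell=\kappa e^\ell\bar x_\ell$ be the cost at capacity. Then

$$n\phi_\ell C_\ell=e^{\ell-N},\qquad n\phi_\ell\lambda\bar x_\ell=Ae^{-N},\qquad\bar x_\ell^{\,\theta}=e^{-\ell}.\tag{8}$$

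In the benchmark everyone produces at capacity, and traffic is proportional to cost. Here $S=(1-e^{-N})/(e-1)\in(1/2,1)$, so the first observation applies. Also $\lambda V^*=ANe^{-N}\le1$, since $N\ge4$. By (8), the law of large numbers and bounded convergence,

$$1-U^*\longrightarrow Ne^{-N}/S<2Ne^{-N}\qquad(n\to\infty).$$

Since $\delta\le e^{-N}$, for large $n$ we have

$$1\le U^*-\delta+Ae^{-N}.\tag{9}$$

Now take any policy and equilibrium. Total traffic is at most $1$, so

$$U+\lambda V\le1+\sum_i\mathbb E[\lambda x_i-x_i^\theta P_i].\tag{10}$$

Fix a creator and her signal. For each type $\ell$, choose any best response, with volume $y_\ell$ and expected traffic $t_\ell$.

*Traffic is nonincreasing in the type.* Suppose that $\ell<\ell'$ and $t_\ell<t_{\ell'}$. Type $\ell$ can play $y_{\ell'}$, so

$$\kappa e^\ell(y_{\ell'}-y_\ell)\ge t_{\ell'}-t_\ell>0.$$

Then $y_\ell<y_{\ell'}$, so type $\ell'$ can play $y_\ell$. This gives $t_{\ell'}-t_\ell\ge\kappa e^{\ell'}(y_{\ell'}-y_\ell)$, a contradiction.

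Put $z_\ell=y_\ell/\bar x_\ell$ and $\sigma_\ell=t_\ell/C_\ell$. The capacity and the idle plan give $z_\ell\le\min\{1,\sigma_\ell\}$. Since $t_\ell$ is nonincreasing and $C_{\ell+1}/C_\ell=e^{r/(1+r)}$, the numbers $\ln\sigma_\ell$ with $\sigma_\ell>0$ are at least $r/(1+r)$ apart.

*Few types contribute.* By (8),

$$n\phi_\ell(\lambda y_\ell-y_\ell^\theta t_\ell)=e^{-N}\big(Az_\ell-\sigma_\ell z_\ell^{1+r}\big).$$

This vanishes if $\sigma_\ell=0$. Otherwise it is positive only if $z_\ell<(A/\sigma_\ell)^{1/r}$. It is therefore at most $Ae^{-N}h(\ln\sigma_\ell)$, where

$$h(v)=\min\big\{e^v,\ 1,\ (Ae^{-v})^{1/r}\big\},\qquad\int_{\mathbb R}h=1+\ln A+r=r(1+r).$$

For $0<u<1$ the set $\{h>u\}$ is an interval. If its length is $I$, it contains at most $1+I(1+r)/r$ of the points $\ln\sigma_\ell$. Integrating over $u$ gives

$$\sum_{\ell:\sigma_\ell>0}h(\ln\sigma_\ell)\le1+\frac{1+r}r\int_{\mathbb R}h=1+(1+r)^2.$$

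This holds for every selection of best responses, so the resulting bound also holds for mixed strategies. Average over signals and sum over creators in (10). With (9), we obtain

$$U+\lambda V\le1+Ae^{-N}\big(1+(1+r)^2\big)\le U^*-\delta+Ae^{-N}\big(2+(1+r)^2\big).$$

Since $Ae^{-N}=\lambda V^*/N$, part 1 follows. ∎

**Proof of part 2.** We use the hard distribution of Anari et al. (2014). Let $v\ge0$ have distribution function

$$F(y)=\frac1{e(1-y)},\qquad0\le y\le1-1/e.$$

Its mean is $1-2/e$. Let $\hat v$ be the least multiple of $\nu$ strictly above $v$, and put $B=1-2/e+2\nu$. Each creator can stay idle or play the plan $(1,1)$ at cost $\hat v/(nB)$. The expected total cost is below $1$. For large $n$, the first observation gives an $\varepsilon$-dispersed benchmark with $V^*=n$.

Fix a policy, an equilibrium, a creator and her signal. Write her expected traffic from producing as $y/(nB)$, and let $\phi$ be the probability that she produces. Then $\phi\le\Pr(v\le y)$. Hence $\phi(1-y)\le1/e$, whether or not $y\le1-1/e$. Total traffic is at most $1$, so the expectations of $\phi y$ sum to at most $nB$ over the creators. Therefore

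$$V\le n/e+nB=(1-1/e+2\nu)V^*.\qquad∎$$

### A.3 Proof of Theorem 1

**Upper bounds.** In Theorem 3(1), $U\ge U^*-\delta$ forces $V\le\frac{2+(1+r)^2}NV^*$. Since $\varepsilon$ is arbitrary,

$$\alpha^*(\delta)\le\frac{2+(1+r)^2}N=\frac{\ln L+O(\sqrt{\ln L})}L.$$

Likewise, Theorem 3(2) gives $\alpha^*_{\rm fix}(\delta)\le1-1/e$.

**Lower bounds.** Apply Theorem 2 with a parameter $\delta'<\delta$. Let $\alpha$ be the coefficient of $\lambda V^*$ in (1), and let $\varepsilon$ be the corresponding dispersion. Neither depends on $\lambda$. Fix a game and an $\varepsilon$-dispersed benchmark, and put $\lambda_0=\Gamma m/V^*$.

For each $\lambda\in(0,\lambda_0]$, choose an equilibrium of RFP, with outcome $(U_\lambda,V_\lambda)$. At $\lambda_0$, inequality (1) and $U_{\lambda_0}\le m$ give $V_{\lambda_0}\ge\alpha'V^*$, where $\alpha'=\alpha-2/\Gamma$. Consequently, for every $\lambda>0$, one of the chosen outcomes satisfies

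$$U+\lambda V\ge U^*-\delta'm+\lambda\alpha'V^*.$$

For $\lambda\le\lambda_0$ this is the outcome at $\lambda$, and for $\lambda>\lambda_0$ it is the outcome at $\lambda_0$.

Let $\mathcal C$ be the set of points dominated coordinatewise by a finite convex combination of the chosen outcomes. No linear functional with positive coefficients strictly separates $(U^*-\delta'm,\alpha'V^*)$ from $\mathcal C$. The outcomes are bounded, so the same holds for nonnegative coefficients. Since $\mathcal C$ is convex and downward closed, this point lies in its closure.

It follows that $(U^*-\delta m,\alpha''V^*)\in\mathcal C$ for every $\alpha''<\alpha'$. A public lottery over finitely many policies is itself a policy, and playing the chosen equilibrium after each draw is an equilibrium. Thus $\alpha^*(\delta)\ge\alpha'$ in the first case of Theorem 2, and $\alpha^*_{\rm fix}(\delta)\ge\alpha'$ in the second.

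For general games, take $\delta'=\delta/2$, $\Gamma=L^2$ and $H=L^4$. Then $\Lambda=L+O(\ln L)$, and

$$\alpha'=\frac{\ln(1+\Lambda)}\Lambda-O(L^{-2})=\frac{\ln L-o(1)}L.$$

For fixed niches, take $H=\Gamma^2$ and let $\Gamma\to\infty$ and $\delta'\to0$. Then $\alpha'\to1-1/e$. ∎

### A.4 Proof of Proposition 1

Take $n=m\ge2/\varepsilon$. Creator $i$'s content has relevance $1$ for user $i$ and $0$ for all other users. She can always produce volume $\delta/2$ for free. With probability $1/2$ she is *productive*, and can also produce volume $1$ at cost $1$. In the benchmark, each creator produces her largest volume and receives all of her own user's traffic. Then $U^*=m$, $V^*\ge m/2$ and $x_i^*\le\varepsilon V^*$.

Consider an equilibrium with $U\ge m-\delta m$. Let $t_i$ be creator $i$'s expected traffic given her signal and plan. Her conditional contribution to $U$ is at most

$$\min\{t_i,1\}=\frac{t_i+1-|t_i-1|}2.$$

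Since $\sum_i\mathbb Et_i\le m$, it follows that $\sum_i\mathbb E|t_i-1|\le2\delta m$.

Fix a signal at which the productive type chooses volume $1$ with probability $\phi>0$. That plan must earn at least one more unit of traffic than the unproductive type receives. By the triangle inequality, the conditional expectation of $|t_i-1|$ is at least $\phi/2$. This is exactly the conditional probability that the creator produces volume $1$. Summing over creators gives

$$V\le2\delta m+\frac\delta2m\le5\delta V^*.\qquad∎$$
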